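# Frank-Wolfe Needs Exponentially Many Iterations for Sinkhorn Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe method of Luise, Salzo, Pontil and Ciliberto solves the Sinkhorn barycenter problem up to an error $O(\varepsilon e^{3D/\varepsilon}/k)$ in $k$ iterations, where $\varepsilon$ is the regularization and $D$ the largest cost. We show that an exponential factor is unavoidable. For two measures with two atoms each in the plane, the iterates approach a wrong limit, the law of the average of two independent samples. From every initialization, the error stays above a constant for $e^{\Omega(1/\varepsilon)}$ iterations. With exact line search, the method already stalls for a single measure on an interval. On a suitable finite domain, no sequence of step sizes avoids the slowdown. A matching upper bound shows that the optimal exponential factor is $e^{D/\varepsilon}$.

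## 1 Introduction

Optimal transport barycenters average probability measures in a way that respects the geometry of the underlying space [1]. In applications the transport cost is often replaced by the Sinkhorn divergence [8], which is differentiable and easier to evaluate. The two are close when the regularization $\varepsilon$ is small compared with the largest cost $D$. It therefore matters how a barycenter algorithm behaves as $D/\varepsilon$ grows.

Luise, Salzo, Pontil and Ciliberto [16] proposed to minimize the Sinkhorn barycenter functional $B_\varepsilon$ with the Frank-Wolfe (FW) algorithm, adding one atom per iteration. Unlike alternating free-support schemes, their method has a global guarantee [16, Thm. 5]:
$$B_\varepsilon(\alpha_k)-\min B_\varepsilon\le \frac{48\,\varepsilon\,e^{3D/\varepsilon}}{k+2}.\tag{1}$$
The constant comes from a contraction argument in Hilbert's metric, and such constants are often pessimistic. For Sinkhorn's algorithm, the exponential estimates of [9] were followed by polynomial ones [3]. Damped Sinkhorn iterations for doubly regularized barycenters also have a polynomial rate [7]. Shen et al. [18], whose particle method carries a similar constant, cite (1) and suggest removing such factors as future work.

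To our knowledge, no lower bound explains the constant in (1). Sparsity lower bounds for FW [13, 15] require solutions with many atoms, and hardness results for Wasserstein barycenters [2] require growing dimension. Low-dimensional lower bounds for FW [6, 12] concern the dependence on $k$. Closest to our question are the examples of Nesterov [17] and of Zhao and Gordon [20], in which FW fails on a nonsmooth function. Smoothing is the usual remedy for that failure, and $B_\varepsilon$ is already a smoothed objective.

In this work we show that entropic smoothing takes exponentially long to help. All our examples have a bounded number of inputs, two atoms per input, and an almost optimal solution with at most eight atoms.

**Contributions.** *i)* For the algorithm of [16], with quadratic cost in the plane, we identify a wrong limit that attracts the iterates for exponentially many iterations. This holds for every initialization and survives perturbations of the inputs. *ii)* We show that exact line search fails even for one input in dimension one. *iii)* We construct instances on which every sequence of step sizes fails, including sequences chosen with knowledge of the solution. *iv)* We prove an upper bound with $e^{D/\varepsilon}$ in place of $e^{3D/\varepsilon}$, which matches *iii)*.

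Sec. 2 fixes the setting. Sec. 3 treats the step size of [16], and Sec. 4 treats other step sizes. Sec. 5 determines the optimal constant, and Sec. 6 lists what remains open. Proofs are in the supplementary material.

## 2 Background

Let $\mathcal X\subset\mathbb R^d$ be compact and let $\mathcal P(\mathcal X)$ be its set of probability measures. Throughout, the cost $c\colon\mathcal X^2\to[0,\infty)$ is symmetric, Lipschitz and zero on the diagonal, with $D=\max c$. The kernel $e^{-c/\varepsilon}$ is assumed positive definite and universal. The quadratic cost $|x-y|^2$ has these properties. On a finite set, the condition on the kernel means that its matrix is strictly positive definite.

The entropic transport cost and its dual forms are
$$\begin{aligned}\mathrm{OT}_\varepsilon(\alpha,\beta)&=\min_{\pi\in\Pi(\alpha,\beta)}\ \langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\,|\,\alpha\otimes\beta)\\&=\max_{u,v}\ \langle u,\alpha\rangle+\langle v,\beta\rangle-\varepsilon\big\langle e^{(u\oplus v-c)/\varepsilon}-1,\alpha\otimes\beta\big\rangle\\&=\max_v\ \langle T_\beta v,\alpha\rangle+\langle v,\beta\rangle.\end{aligned}\tag{2}$$
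Here $\Pi(\alpha,\beta)$ is the set of couplings, $u$ and $v$ are continuous, and
$$T_\beta v(x)=-\varepsilon\log\int e^{(v(y)-c(x,y))/\varepsilon}\,d\beta(y).$$
The *Sinkhorn potentials* are the maximizers that satisfy $u=T_\beta v$ and $v=T_\alpha u$ on all of $\mathcal X$. They are unique up to $(u+t,v-t)$, and the optimal plan is $e^{(u\oplus v-c)/\varepsilon}\alpha\otimes\beta$. The *symmetric potential* of $\alpha$ is the solution of $p=T_\alpha p$.

**Sinkhorn divergence.** Put $F(\alpha)=-\frac12\mathrm{OT}_\varepsilon(\alpha,\alpha)=-\langle p,\alpha\rangle$. The Sinkhorn divergence is $S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)+F(\alpha)+F(\beta)$.

**Proposition 1** (Feydy et al. [8]). *The divergence $S_\varepsilon$ is nonnegative. The functions $\mathrm{OT}_\varepsilon(\cdot,\beta)$ and $F$ are convex, and their derivatives at $\alpha$ in the direction $\alpha'-\alpha$ are $\langle u,\alpha'-\alpha\rangle$ and $-\langle p,\alpha'-\alpha\rangle$.*

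Let $\mathsf W$ denote the 2-Wasserstein distance. For the quadratic cost, [10, Thm. 1] implies
$$\sup_{\alpha,\beta\in\mathcal P(\mathcal X)}\big|S_\varepsilon(\alpha,\beta)-\mathsf W^2(\alpha,\beta)\big|\to0\qquad(\varepsilon\to0).\tag{3}$$

**Frank-Wolfe for barycenters.** Given inputs $\beta_1,\dots,\beta_m$ and positive weights $\omega_j$ summing to one, let $B_\varepsilon=\sum_j\omega_jS_\varepsilon(\cdot,\beta_j)$. FW starts from $\alpha_0=\delta_{x_0}$ and iterates
$$x_{k+1}\in\operatorname*{argmin}_{\mathcal X}\varphi,\qquad\varphi=\sum_j\omega_ju_j-p,\qquad\alpha_{k+1}=(1-\gamma_k)\alpha_k+\gamma_k\delta_{x_{k+1}}.\tag{4}$$
Here $(u_j,v_j)$ are the potentials of $(\alpha_k,\beta_j)$, and $p$ is the symmetric potential of $\alpha_k$. We write $\mathcal E_k=B_\varepsilon(\alpha_k)-\min B_\varepsilon$.

Algorithm 2 of [16] uses the *standard step* $\gamma_k=2/(k+2)$. In that case, for $k\ge1$,
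$$\alpha_k=\frac1{\Gamma_k}\sum_{i=1}^k i\,\delta_{x_i},\qquad\Gamma_k=\frac{k(k+1)}2.\tag{5}$$

## 3 The standard step: a wrong limit

Consider the quadratic cost in $\mathbb R^2$ with $\omega_1=\omega_2=\frac12$. Let $a_1,a_2$ be unit vectors with $\rho=\langle a_1,a_2\rangle\in(0,\frac12)$. Let $0<b_1<b_2<1$ be such that $1,b_1,b_2$ are linearly independent over $\mathbb Q$, as is the case for almost every pair. Define
$$\beta_j^0=b_j\delta_{a_j}+(1-b_j)\delta_{-a_j},\qquad z_s=\tfrac12(s_1a_1+s_2a_2)\quad\text{for }s\in\{\pm1\}^2.$$
The domain $\mathcal X$ is any compact set containing the points $\pm a_j$ and $z_s$, for instance the unit disc.

The Wasserstein barycenter $\alpha^*$ of $\beta_1^0,\beta_2^0$ is the law of $(Y_1+Y_2)/2$ when the variables $Y_j\sim\beta_j^0$ are optimally coupled. It has three atoms. Let $\alpha^\otimes$ be the law of $(Y_1+Y_2)/2$ when they are *independent*.

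We allow small errors in the data and in the algorithm. Let $U_{j,\pm}$ be the closed ball of radius $r$ around $\pm a_j$. An *$r$-run* is a run of (4) with the standard step and any $x_0$, in which:

- $0<\varepsilon\le r$;
- each $\beta_j\in\mathcal P(\mathcal X)$ is supported in $U_{j,+}\cup U_{j,-}$, and $|\beta_j(U_{j,+})-b_j|\le r$;
- each $x_{k+1}$ minimizes $\varphi$ up to an additive error $r$.

**Theorem 2.** *Fix $a_j$, $b_j$ and $\mathcal X$ as above, and let $K=\exp\big((1-2\rho)^2/(16\varepsilon)\big)$.*

*(i) For every $\eta>0$ there are $r>0$ and $N\in\mathbb N$ such that every $r$-run satisfies*
$$\mathsf W(\alpha_k,\alpha^\otimes)\le\eta\qquad\text{and}\qquad|\mathcal E_k-2\rho\,b_1(1-b_2)|\le\eta$$
*for all $1\le k\le K$ outside at most $N$ of the intervals $[2^n,2^{n+1})$.*

*(ii) There are $r>0$ and $\eta_0>0$ such that every $r$-run has $\mathcal E_k\ge\eta_0$ for all $1\le k\le K$.*

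The number of dyadic intervals below $K$ is of order $1/\varepsilon$, whereas $N$ does not depend on $\varepsilon$. The error in (i) can be large. As $\rho,b_1,b_2\to\frac12$, the unregularized objective at $\alpha^\otimes$ tends to twice the minimum. Returning one of the two inputs achieves the same factor.

The proof is in Appendix B, and the mechanism is as follows. Suppose that $\alpha_k$ has an excess of order $1/k$ on the side of $a_j$. This excess must be transported to $-a_j$, which tilts $u_j$ by an amount of order one as long as $\varepsilon\log k$ is small. The tilt outweighs the interaction $\rho$ between the inputs. FW therefore chooses each sign $s_j$ only to correct the $j$-th marginal.

The two signs then follow separate herding sequences [19, 4]. Bornn et al. [5, Thm. 1] showed, using Weyl's theorem, that herding sequences with rationally independent frequencies produce a product law. We adapt their argument to the weights (5). We must also control the term $-p$, which draws FW to unexplored parts of $\mathcal X$ and accounts for the exceptional intervals.

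**Remark 3** (Continuous inputs). The $\beta_j$ in Theorem 2 may have smooth densities. If they satisfy the second condition with $r/2$ in place of $r$, then by Hoeffding's inequality their $n$-point empirical measures satisfy it with probability at least $1-4e^{-nr^2/2}$. The sampling scheme of [16, Thm. 7] is therefore affected as well, however large $n$ is.

## 4 Other step sizes

Theorem 2 relies on the overshoot caused by a prescribed step, so it is natural to try line search.

**Line search.** We say that a step $\gamma$ from $\alpha$ toward $\delta_x$ *does not overshoot* if $t\mapsto B_\varepsilon((1-t)\alpha+t\delta_x)$ is nonincreasing on $[0,\gamma]$. By convexity, exact line search does not overshoot.

Let $0<h<\frac1{30}$ and $a=1-h$. Let $\mathcal X\subset[-1,1]$ be compact and contain $\pm1$ and $\pm a$. We use the quadratic cost, so $D=4$, and the single input $\beta=\frac12(\delta_{-a}+\delta_a)$. The barycenter is $\beta$ itself. Put $\bar\alpha=\frac12(\delta_{-1}+\delta_1)$ and $\kappa=2+2\min_{x\in\mathcal X}x^2$.

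**Theorem 4.** *For all sufficiently small $\varepsilon$, FW with exact line search from $x_0=-1$ has $\alpha_1=\bar\alpha$, and*
$$\alpha_k\ge(1-e^{-h/\varepsilon})\,\bar\alpha,\qquad\mathcal E_k\ge h^2/2\qquad\text{for }1\le k\le e^{(\kappa-60h)/\varepsilon}.$$
*The same holds if $x_2,x_3,\dots$ are arbitrary points of $\mathcal X$ and the corresponding steps do not overshoot.*

On $\mathcal X=[-1,1]$ the stall lasts at least $e^{(1/2-15h)D/\varepsilon}$ iterations. On the four-point domain it lasts at least $e^{(1-16h)D/\varepsilon}$ iterations. The last assertion covers the greedy method that optimizes the new atom and its weight jointly. The proof is in Appendix C.

**Arbitrary steps.** One could still hope for a better schedule. The next result rules this out in the fixed-support setting, where the minimization in (4) is done by enumeration.

**Theorem 5.** *There are instances with $|\mathcal X|=142$ and seven equally weighted inputs, each uniform on two points, for which the following bounds hold for every $x_0$ and every sequence $\gamma_k\in[0,1]$.*

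*(i) For $0<\Lambda\le D/17$ there is a cost with maximum $D$, depending only on $\Lambda$ and $D$, such that for all $\varepsilon\le\Lambda/4000$,*
$$\mathcal E_k\ge\Lambda/1000\qquad\text{for }k\le e^{(D-17\Lambda)/\varepsilon}.$$

*(ii) There is an instance with quadratic cost in $\mathbb R^7$ such that for all $\varepsilon\le1/4000$,*
$$\mathcal E_k\ge1/1000\qquad\text{for }k\le e^{D/(500\varepsilon)}.$$

In Appendix D we index the eight useful points of $\mathcal X$ by the words of the Hadamard code of length seven. FW can select such a point only if its signs oppose all seven marginal errors. Any three codewords agree in some coordinate, and we show that this prevents useful steps from sustaining themselves. Either the marginals stay wrong, or a constant fraction of the mass goes to other points.

## 5 The optimal constant

We now show that the exponent in Theorem 5(i) cannot be increased. Let $N_\varepsilon$ be the smallest size of a Borel partition of $\mathcal X$ such that $\|c(x,\cdot)-c(x',\cdot)\|_\infty\le\varepsilon$ whenever $x,x'$ lie in the same cell. Then $N_\varepsilon\le|\mathcal X|$, and $N_\varepsilon=O(\varepsilon^{-d})$ for a fixed cost.

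**Theorem 6.** *Suppose that the inputs have finite support and that all their atoms have mass at least $b_{\min}$. With the standard step, for all $k\ge1$,*
$$\mathcal E_k\le\frac1{k+1}\left(\frac{4\,\varepsilon\,e^{D/\varepsilon}}{b_{\min}}+96\,N_\varepsilon\,(2D+\varepsilon)\right).$$

Unlike (1), this bound depends on $b_{\min}$ and $N_\varepsilon$. For each fixed instance and small $\varepsilon$, it improves on (1) by a factor of order $e^{2D/\varepsilon}$.

**Corollary 7.** *For every fixed instance with finitely supported inputs, the standard step gives*
$$\lim_{\varepsilon\to0}\ \sup_{k\ge e^{D/\varepsilon}}\mathcal E_k=0.$$
*For every $\vartheta\in(0,1)$ there is a fixed instance on which all initializations and step sizes give*
$$\liminf_{\varepsilon\to0}\ \inf_{k\le e^{\vartheta D/\varepsilon}}\mathcal E_k>0.$$

The first claim follows from Theorem 6. The second follows from Theorem 5(i) with $\Lambda=(1-\vartheta)D/17$.

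The prefactor $\varepsilon$ is also optimal. For large $D/\varepsilon$, take $\Lambda=4000\varepsilon$ in Theorem 5(i). On that instance every step-size rule has $\sup_k(k+1)\mathcal E_k=\Omega(\varepsilon e^{D/\varepsilon})$, and the standard step attains $O(\varepsilon e^{D/\varepsilon})$. Both implied constants are absolute.

**Remark 8.** Theorem 6 cannot be obtained by sharpening the Lipschitz estimate [16, Thm. 4]. Take $\mathcal X=\{0,1\}$, $\beta=\delta_0$, $\alpha^t=(1-t)\delta_0+t\delta_1$ and $\theta=e^{-D/\varepsilon}$. The ratio $R=e^{(p(1)-p(0))/\varepsilon}$ solves
$$R=\frac{1-t+\theta tR}{\theta(1-t)+tR}.$$
Hence $(\log R)'=1-\theta^{-2}$ at $t=0$, and the second derivative of $S_\varepsilon(\alpha^t,\beta)$ there is $\varepsilon(e^{2D/\varepsilon}-1)$. Appendix E avoids this curvature by summing the contribution of $F$ along the trajectory.

## 6 Conclusion

The exponent in the guarantee of [16] can be lowered from $3D/\varepsilon$ to $D/\varepsilon$ for each finitely supported instance, and no choice of step sizes lowers it further in general. Exponential slowdowns already occur for the quadratic cost on a disc with the standard step, and on an interval with line search. The results concern small $\varepsilon$, and we have not optimized the numerical constants.

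Two questions remain open for the quadratic cost on convex domains: the exact exponent for the standard step, and whether some other rule is polynomial. Our lower bounds do not cover variants that remove atoms or reoptimize old weights.

# Supplementary Material

**Appendix A** gives three estimates on the symmetric potential that are used throughout.

**Appendix B** proves Theorem 2 by reducing FW to a perturbed rotation of the torus.

**Appendix C** proves Theorem 4 by finding a set of measures that line search leaves only very slowly.

**Appendix D** proves Theorem 5 from an inequality for walks directed by the Hadamard code.

**Appendix E** proves Theorem 6.

Appendices B to E are independent of one another, and their auxiliary notation is local.

## A The symmetric potential

**Lemma A.1.** *Let $p=T_\alpha p$, let $x\in\mathcal X$, and let $I\subset\mathcal X$ be a Borel set.*

*(i) $0\le p\le D$.*

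*(ii) If $\alpha(I)>0$, then $p(x)\le\sup_{y\in I}c(x,y)+\varepsilon\log(1/\alpha(I))$.*

*(iii) If $\|c(x,\cdot)-c(y,\cdot)\|_\infty\le\omega$ for all $y\in I$, then $\alpha(I)\,e^{2p(x)/\varepsilon}\le e^{2\omega/\varepsilon}$.*

*Proof.* Let $\mu=e^{p/\varepsilon}\alpha$. Then
$$e^{-p(x)/\varepsilon}=\int e^{-c(x,y)/\varepsilon}\,d\mu(y),\qquad\iint e^{-c/\varepsilon}\,d\mu\,d\mu=1.\tag{A.1}$$
The kernel is positive definite with unit diagonal, so Cauchy-Schwarz bounds the first integral by $1$. Thus $p\ge0$ and $\mu\ge\alpha$. Restricting that integral to $I$ gives (ii), and the case $I=\mathcal X$ gives $p\le D$.

In (iii), every $y\in I$ satisfies $c(x,y)\le\omega$ and $p(y)\ge p(x)-\omega$. The same restriction now gives $e^{-p(x)/\varepsilon}\ge\alpha(I)e^{(p(x)-2\omega)/\varepsilon}$. ∎

## B Convergence to the independent coupling

Consider an $r$-run with $r<\min(b_1,1-b_2)$. Set
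$$\lambda=1-2\rho,\qquad R=\max_{\mathcal X}|x|,\qquad b_j'=\beta_j(U_{j,+}),\qquad\xi=4rR+r+2\varepsilon.$$
*Step $i$* is the step that produces $x_i$, and its *weight* is $i$. Let $\Delta_i=p_{i-1}(x_i)+\xi$, where $p_{i-1}$ is the symmetric potential of $\alpha_{i-1}$.

### B.1 The choice of the new atom

We first attach one of the four midpoints to each step.

**Lemma B.1.** *For each $k\ge0$ there are $t_1,t_2\in\mathbb R$ and a label $s=s^{k+1}\in\{\pm1\}^2$ such that, for $j=1,2$ and $\sigma=\pm1$,*
$$|x_{k+1}-z_s|^2\le\Delta_{k+1},\qquad2s_jt_j\le\rho+\Delta_{k+1},\tag{B.1}$$
$$\beta_j(U_{j,\sigma})\ge\int\Big(1-e^{-4(\sigma\langle a_j,x\rangle-\sigma t_j-rR)/\varepsilon}\Big)_+\,d\alpha_k(x).\tag{B.2}$$

*Proof.* We have $u_j(x)=|x|^2-\varepsilon\log(I_+(x)+I_-(x))$, where
$$I_\sigma(x)=\int_{U_{j,\sigma}}e^{(v_j(y)-|y|^2+2\langle x,y\rangle)/\varepsilon}\,d\beta_j(y).$$
Normalize $v_j$ so that $I_+(0)I_-(0)=1$, and define $t_j$ by $I_\sigma(0)=e^{-2\sigma t_j/\varepsilon}$. Then, on $\mathcal X$,
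$$\big|\varepsilon\log I_\sigma(x)-2\sigma(\langle a_j,x\rangle-t_j)\big|\le2rR.\tag{B.3}$$
The marginal constraint on the optimal plan reads $\beta_j(U_{j,\sigma})=\int I_\sigma/(I_++I_-)\,d\alpha_k$. The integrand is at least $(1-I_{-\sigma}/I_\sigma)_+$, which gives (B.2).

By (B.3), the function $\frac12(u_1+u_2)$ is within $2rR+\varepsilon$ of
$$|x|^2-\sum_j|\langle a_j,x\rangle-t_j|=\min_s\big\{|x-z_s|^2+L(s)\big\},$$
where $L(s)=s_1t_1+s_2t_2-\frac12(1+\rho s_1s_2)$. Let $s$ attain this minimum at $x=x_{k+1}$. For any $s'$, the inequalities $\varphi(x_{k+1})\le\varphi(z_{s'})+r$ and $p_k\ge0$ give
$$|x_{k+1}-z_s|^2+L(s)-L(s')\le\Delta_{k+1}.$$
Taking $s'=s$ proves the first part of (B.1). If $s'$ is $s$ with its $j$-th sign reversed, then $L(s)-L(s')\ge2s_jt_j-\rho$. This proves the second part. ∎

Partition $\mathcal X$ into $N_0$ Borel cells of diameter at most $h$. From now on we assume
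$$h^2+\xi\le\lambda^2/56,\qquad rR\le\lambda/100.\tag{B.4}$$
Call step $i$ *new* if none of $x_1,\dots,x_{i-1}$ lies in the cell of $x_i$, and *old* otherwise. There are at most $N_0$ new steps. Let $J_k$ be the total weight of the new steps up to $k$, and define the marginal errors
$$E_j^k=\sum_{i=1}^k i\,\big(\mathbf 1_{\{s_j^i=1\}}-b_j'\big).$$

**Lemma B.2.** *If step $k+1\le K$ is old, then*
$$s_j^{k+1}E_j^k\le J_k+1.\tag{B.5}$$
*Moreover, for all $0\le k\le K$,*
$$-b_j'k-J_k-1\le E_j^k\le(1-b_j')k+J_k+1.\tag{B.6}$$

*Proof.* Let $i\le K$ be old. Its cell has $\alpha_{i-1}$-mass at least $K^{-2}=e^{-\lambda^2/(8\varepsilon)}$. By Lemma A.1(ii) and (B.4), $\Delta_i\le\lambda^2/7$. Since $s_j\langle a_j,z_s\rangle\ge(\rho+\lambda)/2$ for every $s$, (B.1) gives
$$s_j^i\langle a_j,x_i\rangle\ge\rho/2+0.122\,\lambda.$$
Now let step $k+1\le K$ be old and put $\sigma=s_j^{k+1}$. By (B.1), $\sigma t_j\le\rho/2+0.072\,\lambda$. At every old $x_i$ with $i\le k$ and $s_j^i=\sigma$, the integrand in (B.2) is therefore at least $1-e^{-0.16\lambda/\varepsilon}\ge1-1/\Gamma_k$. It follows that
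$$\Gamma_k\,\beta_j(U_{j,\sigma})\ge\sum_{i\le k:\ s_j^i=\sigma}i\;-J_k-1,$$
which is (B.5).

We prove (B.6) by induction from $E_j^0=0$. A new step $k+1$ changes $E_j$ by at most $k+1=J_{k+1}-J_k$. For an old step with $s_j^{k+1}=1$, (B.5) gives
$$E_j^k\le E_j^{k+1}\le J_k+1+(1-b_j')(k+1).$$
The other sign is symmetric. ∎

### B.2 Equidistribution of the labels

Write $q_s=\alpha^\otimes(\{z_s\})$ and $b=(b_1,b_2)$.

**Lemma B.3.** *Let $0<\mu<\frac12\min(b_1,1-b_2)$ and $\tau=\mu^2/(8N_0)$. There are $k_0$ and $r_0>0$, depending only on $\mu$ and $b$, with the following property. Suppose that $r\le r_0$, that $k_0\le k\le K$, and that no step in $(\tau k,k]$ is new. Then, for every $s$, the steps $i\le k$ with label $s$ have total weight at least $(q_s-9\mu)\Gamma_k$.*

*Proof.* In $\mathbb R/\mathbb Z$, consider the arcs $A_{j,+}=[\mu,b_j-\mu]$ and $A_{j,-}=[b_j+\mu,1-\mu]$. The box $A_s=A_{1,s_1}\times A_{2,s_2}$ has area at least $q_s-4\mu$.

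Since $1,b_1,b_2$ are rationally independent, the sequence $(lb)_{l\ge0}$ is equidistributed on the torus, uniformly over boxes [14, Ch. 1 and 2]. Hence there is $n_0$ such that, for every $\theta$ and $s$, at least $(q_s-5\mu)n_0$ of the points $\theta+lb$, $0\le l<n_0$, lie in $A_s$. Choose $k_0,r_0$ so that
$$k_0\ge\max(8/\mu^2,\ n_0/\mu),\qquad n_0\big(r_0+2/(\mu k_0)\big)\le\mu/4.$$

Put $\theta_j^i=-E_j^i/i$. For $\mu k\le i<k$, step $i+1$ is old and
$$\frac{J_i+1}{i}\le\frac{N_0\tau k+1}{\mu k}\le\frac\mu4.$$
Lemma B.2 then gives
$$\theta_j^i\in\begin{cases}[-\mu/4,\ b_j'+\mu/4]&\text{if }s_j^{i+1}=1,\\ [b_j'-1-\mu/4,\ \mu/4]&\text{if }s_j^{i+1}=-1.\end{cases}$$
Recall that $|b_j'-b_j|\le\mu/4$. So if $\theta_j^i$ is within $\mu/4$ of $A_{j,\sigma}$ modulo $1$, then $s_j^{i+1}=\sigma$. Also $|\theta_j^i|\le2$, and the definition of $E_j^i$ gives
$$\theta_j^{i+1}\equiv\theta_j^i+b_j'-\frac{\theta_j^i}{i+1}\pmod1.$$

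Consider a block of steps $i+1,\dots,i+n_0\le k$ with $i\ge\mu k$. For $l<n_0$, each coordinate of $\theta^{i+l}$ is within $\mu/4$ of that of $\theta^i+lb$ modulo $1$. At least $(q_s-5\mu)n_0$ steps of the block therefore have label $s$. If the block has total weight $w$, these steps have weight at least $(q_s-5\mu)_+(w-n_0^2)$.

Cut the steps into such blocks, going backward from $k$. At most $2\mu k$ initial steps remain, with weight at most $2\mu\Gamma_k$. The terms $n_0^2$ sum to at most $n_0k\le2\mu\Gamma_k$. Label $s$ thus has weight at least $(q_s-5\mu)_+(1-4\mu)\Gamma_k\ge(q_s-9\mu)\Gamma_k$. ∎

### B.3 Proof of Theorem 2

*The unregularized problem.* Let $B_0=\frac12\sum_j\mathsf W^2(\cdot,\beta_j^0)$, which is continuous on the compact space $(\mathcal P(\mathcal X),\mathsf W)$. By (3) and the triangle inequality, uniformly over $r$-runs,
$$\sup|B_\varepsilon-B_0|\to0\qquad(r\to0).\tag{B.7}$$
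Gluing optimal plans shows that $B_0(\alpha)$ is the minimum of
$$\mathbb E\big|Z-\tfrac12(Y_1+Y_2)\big|^2+\tfrac14\,\mathbb E|Y_1-Y_2|^2$$
over joint laws with $Z\sim\alpha$ and $Y_j\sim\beta_j^0$. The second term equals
$$\tfrac12(1-\rho)+\rho(b_2-b_1)+2\rho\,\mathbb P(Y_1=a_1,\ Y_2=-a_2).$$
Hence the unique minimizer of $B_0$ is
$$\alpha^*=b_1\delta_{z_{++}}+(b_2-b_1)\delta_{z_{-+}}+(1-b_2)\delta_{z_{--}}.$$
The map $z_s\mapsto s_ja_j$ transports $\alpha^\otimes$ to $\beta_j^0$ and sends each point to its nearest atom, so it is optimal. Therefore
$$B_0(\alpha^\otimes)-B_0(\alpha^*)=2\rho\,b_1(1-b_2).\tag{B.8}$$

*Proof of (i).* Fix $k\le K$ and let $\tilde\alpha_k=\Gamma_k^{-1}\sum_{i\le k}i\,\delta_{z_{s^i}}$. Call a step $i\le k$ *light* if the earlier steps in its cell have total weight less than $\varepsilon\Gamma_k$. The light steps have total weight at most $N_0(\varepsilon\Gamma_k+k)$. Every other step has $\Delta_i\le h^2+\xi+\varepsilon\log(1/\varepsilon)$, by Lemma A.1(ii). Thus (B.1) gives
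$$\mathsf W^2(\alpha_k,\tilde\alpha_k)\le h^2+\xi+\varepsilon\log(1/\varepsilon)+DN_0(\varepsilon+2/k).$$
If $k$ is as in Lemma B.3, we also have $\mathsf W^2(\tilde\alpha_k,\alpha^\otimes)\le36\mu D$.

Choose $h$ and $\mu$ small, which fixes $N_0$ and $\tau$. Then enlarge $k_0$, and finally take $r$ small. In this way (B.4) holds, and $\mathsf W(\alpha_k,\alpha^\otimes)$ is below any prescribed tolerance for all such $k$. The estimate on $\mathcal E_k$ follows from (B.7), (B.8) and the continuity of $B_0$.

The excluded values of $k$ lie in $[1,k_0)$, or in $[i,i/\tau)$ for one of the at most $N_0$ new steps $i$. They are covered by a number $N$ of dyadic intervals that depends only on $k_0$, $N_0$ and $\tau$.

*Proof of (ii).* Let $\psi\ge0$ be continuous, equal to $1$ at $z_{+-}$ and to $0$ at the other three midpoints. Put $q=b_1(1-b_2)$. Apply (i) with $\eta$ so small that $\mathsf W(\alpha,\alpha^\otimes)\le\eta$ implies $\langle\psi,\alpha\rangle\ge q/2$.

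Let $2^N\le k\le K$. The integers $\lfloor k/2^n\rfloor$, $0\le n\le N$, lie in distinct dyadic intervals, so one of them, $k'$, is not exceptional. By (5),
$$\alpha_k\ge(\Gamma_{k'}/\Gamma_k)\,\alpha_{k'}\ge4^{-N-1}\alpha_{k'}.$$
Hence all $\alpha_k$ with $1\le k\le K$ belong to the compact set
$$\mathcal K=\big\{\alpha:\langle\psi,\alpha\rangle\ge4^{-N-1}q/2\big\}\ \cup\bigcup_{1\le k<2^N}\Big\{\Gamma_k^{-1}\sum_{i=1}^ki\,\delta_{y_i}:\ y_i\in\mathcal X\Big\}.$$
This set does not contain $\alpha^*$, because $\langle\psi,\alpha^*\rangle=0$ and $\alpha^*$ has an atom of irrational mass. So $B_0-\min B_0\ge2\eta_0$ on $\mathcal K$ for some $\eta_0>0$. Decreasing $r$ preserves (i) with the same $N$, and (B.7) concludes the proof. ∎

## C Line search

We use the setting of Theorem 4 and assume $\varepsilon\le h$. Up to an additive constant, the potential of $(\alpha,\beta)$ has the form
$$u(x)=x^2-\varepsilon\log\big(2\cosh(2a(x-t)/\varepsilon)\big).$$
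By the marginal constraint, $t=t(\alpha)\in[-1,1]$ is the unique zero of the decreasing function
$$\Psi_\alpha(t)=\int\tanh(2a(y-t)/\varepsilon)\,d\alpha(y).$$

Partition $\mathcal X$ into $n\le2/h+1$ Borel cells of diameter at most $h$. Call $\alpha$ *confined* if $|t(\alpha)|\le4h$ and
$$\alpha(I)\le e^{(38h-2(1-|y|)^2)/\varepsilon}\qquad\text{for every cell }I\text{ and every }y\in I.$$
The measure $\bar\alpha$ is confined.

**Lemma C.1.** *Let $\alpha$ be confined. Let $\alpha'=(1-\gamma)\alpha+\gamma\delta_x$, where $0<\gamma<1$ and the step does not overshoot. If $\alpha'\ge(1-h)\bar\alpha$, then $\alpha'$ is confined and $\gamma\le4n\,e^{-(\kappa-58h)/\varepsilon}$.*

*Proof.* Let $u,p,t$ refer to $\alpha'$. The derivative of $B_\varepsilon$ at $\alpha'$ in the direction $\alpha-\alpha'=\frac\gamma{1-\gamma}(\alpha'-\delta_x)$ is nonnegative. Using $p\ge0$ and $\int|y-t|\,d\bar\alpha(y)=1$, we get
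$$u(x)-p(x)\le\langle u,\alpha'\rangle\le1-2a(1-h)\le-1+4h.$$
Since $u(x)\ge x^2-2|x-t|-h$, it follows that
$$p(x)\ge1+x^2-2|x-t|-5h.\tag{C.1}$$
Both $1$ and $-1$ have $\alpha'$-mass at least $\frac14$, so Lemma A.1(ii) gives $p(x)\le(1-|x|)^2+2h$. Together with (C.1), this yields $|x|-|x-t|\le3.5h$.

Suppose that $x\ge t$. The last inequality gives $t\le3.5h$. Moreover $\Psi_{\alpha'}(t)=0$ forces $\Psi_\alpha(t)\le0$, so $t\ge t(\alpha)\ge-4h$. The case $x\le t$ is symmetric. Thus $|t|\le4h$.

Now (C.1) gives $p(x)\ge(1-|x|)^2-13h$. Apply Lemma A.1(iii) with $\omega=4h$ to the cell $I$ of $x$. For all $y\in I$,
$$\alpha'(I)\le e^{(34h-2(1-|x|)^2)/\varepsilon}\le e^{(38h-2(1-|y|)^2)/\varepsilon}.$$
The masses of the other cells do not increase, so $\alpha'$ is confined.

Set $\operatorname{sgn}0=1$. For $|t|\le4h$ and $y\in\mathcal X$,
$$\big|\operatorname{sgn}y-\tanh(2a(y-t)/\varepsilon)\big|\le2e^{-4a(|y|-4h)/\varepsilon}\le2e^{(20h-4|y|)/\varepsilon}.$$
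Integrate this cell by cell, and use $2(1-|y|)^2+4|y|=2+2y^2\ge\kappa$. Every confined measure $\nu$ then satisfies $|\langle\operatorname{sgn},\nu\rangle|\le2n\,e^{-(\kappa-58h)/\varepsilon}$. The bound on $\gamma$ follows from
$$\gamma\operatorname{sgn}x=\langle\operatorname{sgn},\alpha'\rangle-(1-\gamma)\langle\operatorname{sgn},\alpha\rangle.\qquad∎$$

*Proof of Theorem 4.* For $\alpha_0=\delta_{-1}$ we have $t=-1$ and $p(x)=(x+1)^2$. Then $u-p$ is strictly decreasing on $[-1,1]$, so $x_1=1$.

On the segment from $\delta_{-1}$ to $\delta_1$, both $\mathrm{OT}_\varepsilon(\cdot,\beta)$ and $F$ are convex and symmetric about the midpoint. The derivative of the first is $u(1)-u(-1)$, which vanishes only when $t=0$, that is, at the midpoint. Hence $\alpha_1=\bar\alpha$.

Let $\gamma_*=e^{-(\kappa-59h)/\varepsilon}$, and take $\varepsilon$ so small that $e^{-h/\varepsilon}<\min(h,1/(4n))$. Suppose that $\alpha_k$ is confined, that $\alpha_k\ge(1-(k-1)\gamma_*)\bar\alpha$, and that $k\gamma_*\le e^{-h/\varepsilon}$. If $\gamma_k>0$, Lemma C.1 applies to the step $\gamma=\min(\gamma_k,\gamma_*)$ and gives $\gamma<\gamma_*$. So $\gamma=\gamma_k$, the measure $\alpha_{k+1}$ is confined, and $\alpha_{k+1}\ge(1-k\gamma_*)\bar\alpha$. The same conclusions hold trivially if $\gamma_k=0$.

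By induction, $\alpha_k\ge(1-e^{-h/\varepsilon})\bar\alpha$ in the stated range. Finally, $\min B_\varepsilon=0$ and $\mathsf W^2(\bar\alpha,\beta)=h^2$, so (3) gives $\mathcal E_k\ge h^2/2$ for small $\varepsilon$. ∎

## D Arbitrary step sizes

### D.1 Walks directed by the Hadamard code

Index seven coordinates by the nonzero vectors $j\in\mathbb F_2^3$, and let
$$G=\big\{\big((-1)^{\langle g,j\rangle}\big)_j:\ g\in\mathbb F_2^3\big\}\subset\{\pm1\}^7.$$
The eight words of $G$ sum to zero. Any three agree in some coordinate, because two vectors of $\mathbb F_2^3$ are always orthogonal to a common nonzero $j$. In this appendix, superscripts denote coordinates.

**Lemma D.1.** *For $0\le q\le n$, let $e_q\in\mathbb R^7$, $s_q\in G$ and $w_q\ge0$. Suppose that $e_0=e_n=0$, that $w_0=w_n=0$, and that $s_q^je_q^j\le0$ for all $q,j$. Put $\zeta_q=\|e_{q+1}-e_q-w_qs_q\|_\infty$ for $q<n$. Then*
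$$\sum_qw_q\le25\sum_q\zeta_q.$$

*Proof.* Let $E_q=\|e_q\|_\infty$. The sign condition gives $|e_q^j+w_qs_q^j|=\big||e_q^j|-w_q\big|$, so
$$E_{q+1}\le\max(E_q-w_q,\ w_q)+\zeta_q.\tag{D.1}$$
In a coordinate where $s_q$ and $s_{q+1}$ agree, the sign condition at $q+1$ gives $w_q\le E_q+\zeta_q$. Hence $E_{q+1}\le E_q+2\zeta_q$.

Since $E_0=E_n$, the total decrease of $E$ equals its total increase. The numbers $\nu_q=\zeta_q+|E_{q+1}-E_q|$ therefore satisfy $\sum\nu_q\le5\sum\zeta_q$.

Call $q$ *short* if $w_q<E_q/2$, and *long* otherwise. The indices $0$ and $n$ are long. By (D.1), a short index has $w_q\le\nu_q$, and a long index $q<n$ has $E_q-w_q\le\nu_q$.

Let $a<b<b'$ be consecutive long indices, and choose a coordinate $j$ where their three words agree. Then
$$0\ge s_{b'}^je_{b'}^j\ge-E_a+w_a+w_b-\sum_{\substack{a<q<b'\\ q\text{ short}}}w_q-\sum_{a\le q<b'}\zeta_q.$$
It follows that $w_b\le2\sum_{a\le q<b'}\nu_q$. Each $q$ belongs to at most two such ranges. So the long indices have total weight at most $4\sum\nu_q$, and the short ones at most $\sum\nu_q$. ∎

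### D.2 A family of hard instances

Number the coordinates $1,\dots,7$. Let $\mathcal X$ consist of a set $Z=\{z_s:s\in\{\pm1\}^7\}$ and fourteen further points $y_{j,\sigma}$, with $1\le j\le7$ and $\sigma=\pm1$. Let $\beta_j=\frac12(\delta_{y_{j,+}}+\delta_{y_{j,-}})$ and $\omega_j=\frac17$. Put
$$Z_G=\{z_s:s\in G\},\qquad\ell(x)=\frac17\sum_j\min_\sigma c(x,y_{j,\sigma}).$$
We assume that there are numbers $c_0$, $\ell_*$, $\Lambda\ge12\varepsilon$, $A\ge15\Lambda$ and $\Delta\in(0,\Lambda]$ such that:

- **H1.** $|c(x,y_{j,+})-c(x,y_{j,-})|\ge A$ for all $x$ and $j$.
- **H2.** $c(z_s,z_{s'})\le\Lambda$ and $c(z_s,y_{j,\sigma})-A\,\mathbf 1_{\{\sigma\ne s^j\}}\in[c_0,c_0+\Lambda]$ for all $s,s',j,\sigma$.
- **H3.** $\ell=\ell_*$ on $Z_G$, and $\ell\ge\ell_*+\Delta$ elsewhere.

Let $\chi^j(x)$ be the sign $\sigma$ that minimizes $c(x,y_{j,\sigma})$. By H2, $\chi(z_s)=s$. Set $T=14\Lambda+6\varepsilon\le A$ and $\eta=2e^{-(A-T)/\varepsilon}$.

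**Lemma D.2.** *Let $\alpha(Z)\ge\frac12$, and suppose that $z_s$ minimizes the function $\varphi$ associated with $\alpha$. Then $s^j\langle\chi^j,\alpha\rangle\le\eta$ for every $j$.*

*Proof.* Let $\sigma=s^j$. Normalize $v_j(y_{j,-\sigma})=0$ and put $\tau=v_j(y_{j,\sigma})$.

Suppose that $\tau<-T$, and let $s'$ be $s$ with its $j$-th sign reversed. By H2,
$$u_j(z_s)\ge c_0+T,\qquad u_j(z_{s'})\le c_0+\Lambda+\varepsilon\log2,$$
and $|u_l(z_s)-u_l(z_{s'})|\le\Lambda$ for $l\ne j$. By Lemma A.1, $0\le p\le\Lambda+\varepsilon\log2$ on $Z$. Hence
$$\varphi(z_s)-\varphi(z_{s'})\ge\frac{T-\varepsilon\log2}{7}-2\Lambda-\varepsilon\log2=\frac{(6-8\log2)\,\varepsilon}{7}>0,$$
a contradiction. So $\tau\ge-T$.

The marginal constraint reads
$$\int\tanh\frac{\tau+c(x,y_{j,-\sigma})-c(x,y_{j,\sigma})}{2\varepsilon}\,d\alpha(x)=0.$$
By H1 and the inequality $\tanh z\ge1-2e^{-2z}$, the integrand is at least $\sigma\chi^j(x)-\eta$. ∎

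**Proposition D.3.** *Under H1–H3, every run of (4) satisfies $\mathcal E_k\ge\Delta/356-4\varepsilon$ for $k\le e^{(A-15\Lambda)/\varepsilon}$.*

*Proof.* Fix such a $k$. Then $k\eta\le2e^{6-\Lambda/\varepsilon}<1/100$.

Expand (4) as $\alpha_k=\sum_{i=0}^k\bar w_i\delta_{x_i}$. For $0\le i\le k+1$, define
$$M_i=\sum_{l<i}\bar w_l\delta_{x_l},\qquad m_i=M_i(\mathcal X),\qquad f_i=\langle\chi,M_i\rangle\in\mathbb R^7.$$
Then $M_i=m_i\alpha_{i-1}$ for $i\ge1$. Let $\zeta=\alpha_k(\mathcal X\setminus Z_G)$ and $f=f_{k+1}$.

Let $i_0$ be the largest index with $M_{i_0}(Z)\le m_{i_0}/2$; the index $0$ qualifies. Then $\|f_{i_0}\|_\infty\le m_{i_0}\le2\zeta$. List the indices $i\in[i_0,k]$ with $x_i\in Z_G$ as $i_1<\dots<i_{n-1}$. Their total weight is at least $1-3\zeta$.

We apply Lemma D.1 with $w_q=\bar w_{i_q}$ and $s_q=\chi(x_{i_q})$ for $0<q<n$, and with arbitrary words $s_0,s_n$. We obtain $e_q$ from $f_{i_q}$ by setting to zero the coordinates that violate the sign condition. If $i_q>i_0$, this changes the vector by at most $\eta$, by Lemma D.2. If $i_q=i_0$, it changes it by at most $2\zeta$.

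Before these changes, the defects $\zeta_q$ sum to at most $\|f_{i_0}\|_\infty+\zeta+\|f\|_\infty$. The three terms account for the start, the steps outside $Z_G$, and the return to zero. Each change affects two defects. Therefore
$$1-3\zeta\le25\,\big(7\zeta+\|f\|_\infty+2k\eta\big),$$
which implies $\zeta+\|f\|_\infty\ge1/356$.

Any plan from $\alpha_k$ to $\beta_j$ sends a mass of at least $|f^j|/2$ to the more expensive atom. By H1 and H3,
$$\frac17\sum_j\mathrm{OT}_\varepsilon(\alpha_k,\beta_j)\ge\ell_*+\Delta\zeta+\frac A{14}\|f\|_\infty\ge\ell_*+\frac\Delta{356}.$$
For the uniform measure on $Z_G$, the maps $z_s\mapsto y_{j,s^j}$ bound the same average by $\ell_*+\varepsilon\log2$. The diagonal plan shows that $-\frac\varepsilon2\log142\le F\le0$ on $\mathcal P(\mathcal X)$. Since $\log2+\frac12\log142<4$, the claim follows. ∎

### D.3 Proof of Theorem 5

*(i)* Let $A=D-2\Lambda$, and define a symmetric cost by
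$$\begin{aligned}c(z_s,z_{s'})&=\Lambda\,\mathbf 1_{\{s\ne s'\}},\\ c(z_s,y_{j,\sigma})&=\Lambda+\Lambda\,\mathbf 1_{\{s\notin G\}}+A\,\mathbf 1_{\{\sigma\ne s^j\}},\\ c(y_{l,\sigma'},y_{j,\sigma})&=2\Lambda\,\mathbf 1_{\{l\ne j\}}+A\,\mathbf 1_{\{\sigma\ne\sigma'\}}.\end{aligned}$$
Its maximum is $D$, and its off-diagonal values are at least $\Lambda\ge4000\varepsilon$. The kernel matrix is therefore strictly diagonally dominant, hence positive definite.

H1 and H2 hold with $c_0=\Lambda$. The function $\ell$ equals $\Lambda$ on $Z_G$, $2\Lambda$ on $Z\setminus Z_G$, and $12\Lambda/7$ on the input atoms. So H3 holds with $\Delta=5\Lambda/7$. Proposition D.3 gives $\mathcal E_k\ge\Lambda/500-4\varepsilon\ge\Lambda/1000$ in the stated range.

*(ii)* Let $L=200$ and let $\mathbf e_j$ be the standard basis of $\mathbb R^7$, with indices taken modulo $7$. Define
$$z_s=\big(1+L^{-1}\mathbf 1_{\{s\in G\}}\big)\,s,\qquad y_{j,\sigma}=\sigma L\mathbf e_j+o_j,\qquad o_j=\sum_{l=1}^3(\mathbf e_{j+l}-\mathbf e_{j-l}).$$
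Then $D=4L^2$ and
$$c(x,y_{j,\sigma})=|x|^2+L^2+6-2\sigma Lx^j-2\langle x,o_j\rangle.$$
All coordinates of all points have modulus at least $1$, so H1 holds with $A=4L=800$.

At $x=z_s$, subtract $A\,\mathbf 1_{\{\sigma\ne s^j\}}$ from this expression. Its three variable terms then range over intervals of lengths at most $0.08$, $4$ and $24.12$. Also $c(z_s,z_{s'})<29$. So H2 holds with $\Lambda=30$.

Since $\sum_jo_j=0$, we have $\ell(x)-L^2-6=|x|^2-\frac{2L}7\|x\|_1$. This is constant and below $-394$ on $Z_G$, equal to $-393$ on $Z\setminus Z_G$, and positive on the input atoms. So H3 holds with $\Delta=1$.

Proposition D.3 gives $\mathcal E_k\ge1/356-4\varepsilon\ge1/1000$ for $k\le e^{350/\varepsilon}$, and $350\ge D/500$. ∎

## E The upper bound

We bound the two parts of $B_\varepsilon$ separately. Let $\alpha$ have finite support, let $x\in\mathcal X$, and write $\alpha^\gamma=(1-\gamma)\alpha+\gamma\delta_x$ for $\gamma\in[0,1]$.

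The first lemma bounds a variance from below by minorizing the conditional laws of the plan. This is a standard device; [11, Lemma E.1] uses it to obtain a curvature bound with the factor $e^{2D/\varepsilon}$. Averaging the minorization over $\alpha^\gamma$ loses only $e^{D/\varepsilon}$.

**Lemma E.1.** *Let $\beta$ have finite support, with all atoms of mass at least $b_{\min}$, and let $u$ be the potential of $(\alpha,\beta)$. Then*
$$\mathrm{OT}_\varepsilon(\alpha^\gamma,\beta)\le\mathrm{OT}_\varepsilon(\alpha,\beta)+\gamma\langle u,\delta_x-\alpha\rangle+\gamma^2\,\varepsilon e^{D/\varepsilon}/b_{\min}.$$

*Proof.* Let $\Phi(t)=\mathrm{OT}_\varepsilon(\alpha^t,\beta)$. If $\beta$ is a Dirac mass, $\Phi$ is affine and there is nothing to prove. Otherwise write $\Phi(t)=\max_vJ(t,v)$, where $J(t,v)=\langle T_\beta v,\alpha^t\rangle+\langle v,\beta\rangle$ and $v$ ranges over functions on $\operatorname{supp}\beta$ modulo constants.

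Fix $t$, let $(u^t,v^t)$ be the potentials, and let $P_y$ be the conditional law of the optimal plan given its first variable $y$. At $v=v^t$,
$$\partial_v^2J[h,h]=-\frac{H(h)}\varepsilon,\qquad H(h)=\int\operatorname{Var}_{P_y}(h)\,d\alpha^t(y),\qquad|\partial_t\partial_vJ[h]|\le\operatorname{osc}h,$$
where $\operatorname{osc}h=\max h-\min h$.

Put $f=e^{u^t/\varepsilon}$ and $\bar f=\langle f,\alpha^t\rangle$. From $v^t=T_{\alpha^t}u^t$ we get $e^{v^t/\varepsilon}\ge1/\bar f$. Hence $P_y\ge e^{-D/\varepsilon}(f(y)/\bar f)\,\beta$. Since $\operatorname{Var}_P(h)=\min_{z\in\mathbb R}\int(h-z)^2\,dP$, integration over $y$ gives
$$H(h)\ge e^{-D/\varepsilon}\operatorname{Var}_\beta(h)\ge\tfrac12\,e^{-D/\varepsilon}\,b_{\min}\,(\operatorname{osc}h)^2.$$
The implicit function theorem therefore applies. As $J$ is affine in $t$,
$$\Phi''(t)=\varepsilon\sup_{h\text{ nonconstant}}\frac{(\partial_t\partial_vJ[h])^2}{H(h)}\le\frac{2\varepsilon e^{D/\varepsilon}}{b_{\min}}.\qquad∎$$

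The second lemma uses the change of variables $\mu=e^{p/\varepsilon}\alpha$ from [8].

**Lemma E.2.** *Let $p$ be the symmetric potential of $\alpha$, and let $Q=e^{2p(x)/\varepsilon}$. Then*
$$F(\alpha^\gamma)\le F(\alpha)-\gamma\langle p,\delta_x-\alpha\rangle+\varepsilon\gamma\log(1+\gamma Q).$$

*Proof.* Let $\tau=(1+\gamma Q)^{-1/2}$ and $\mu'=(1-\gamma)\mu+\gamma\tau e^{p(x)/\varepsilon}\delta_x$. Define $q=\varepsilon\log(d\mu'/d\alpha^\gamma)$ on the finite support of $\alpha^\gamma$, and extend it continuously. By concavity of the logarithm,
$$\langle q,\alpha^\gamma\rangle\ge(1-\gamma)\langle p,\alpha\rangle+\gamma p(x)+\varepsilon\gamma\log\tau.$$
By (A.1),
$$\iint e^{-c/\varepsilon}\,d\mu'\,d\mu'=(1-\gamma)^2+2\gamma(1-\gamma)\tau+\gamma^2\tau^2Q\le1+\gamma^2\tau^2Q.$$
Use $(q,q)$ in the dual problem (2) for $\mathrm{OT}_\varepsilon(\alpha^\gamma,\alpha^\gamma)$. This gives
$$F(\alpha^\gamma)\le(1-\gamma)F(\alpha)-\gamma p(x)+\frac{\varepsilon\gamma}2\Big(\log(1+\gamma Q)+\frac{\gamma Q}{1+\gamma Q}\Big).$$
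The claim follows from $F(\alpha)=-\langle p,\alpha\rangle$ and $z/(1+z)\le\log(1+z)$. ∎

*Proof of Theorem 6.* The step that produces $x_i$ has size $i/\Gamma_i$. Let $Q_i=e^{2p(x_i)/\varepsilon}$, where $p$ is the symmetric potential of $\alpha_{i-1}$. By convexity and the choice of $x_i$, we have $\langle\varphi,\delta_{x_i}-\alpha_{i-1}\rangle\le-\mathcal E_{i-1}$. Lemmas E.1 and E.2, together with $i^2/\Gamma_i\le2$, give
$$\Gamma_i\mathcal E_i\le\Gamma_{i-1}\mathcal E_{i-1}+\frac{2\varepsilon e^{D/\varepsilon}}{b_{\min}}+\varepsilon\,i\log\Big(1+\frac{iQ_i}{\Gamma_i}\Big).\tag{E.1}$$

It remains to sum the last term. Fix a partition defining $N_\varepsilon$, and let $M_i=\Gamma_i\alpha_i$. Consider a block $n\le i<2n$, and put $m_0=e^{-2D/\varepsilon}\Gamma_{2n}$. Let $I$ be the cell of $x_i$.

Lemma A.1(iii) gives $Q_iM_{i-1}(I)\le e^2\Gamma_i$. Lemma A.1(i) and the bound $\Gamma_{2n}\le4\Gamma_i$ give $Q_im_0\le4\Gamma_i$. Hence $Q_i/\Gamma_i\le12/(M_{i-1}(I)+m_0)$. Since $M_i(I)=M_{i-1}(I)+i$ and $\log(1+12z)\le12\log(1+z)$,
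$$\log\Big(1+\frac{iQ_i}{\Gamma_i}\Big)\le12\log\frac{M_i(I)+m_0}{M_{i-1}(I)+m_0}.$$
Within the block, these terms telescope in each cell to at most $12\log(1+e^{2D/\varepsilon})$. The last terms of (E.1) therefore sum over the block to at most $24\,n\,N_\varepsilon(2D+\varepsilon)$.

The powers of two $n\le k$ sum to at most $2k$. Summing (E.1) from $i=1$ to $k$, we obtain
$$\Gamma_k\mathcal E_k\le\frac{2k\,\varepsilon e^{D/\varepsilon}}{b_{\min}}+48\,k\,N_\varepsilon(2D+\varepsilon).$$
Dividing by $\Gamma_k=k(k+1)/2$ proves the theorem. ∎
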